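\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Local maxima and low index saddles in the Z-eigenvalue problem of Laplacian tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this paper, we ask which Z-eigenvalues a second order method can return when it maximizes the Laplacian or signless Laplacian form of an $r$-uniform hypergraph. For even $r\ge4$ the local maximizers turn out to be the signed coordinate vectors, so the local maximum values are exactly the vertex degrees. First, we prove a sharp lower bound on the ascending curvature at every other Z-eigenvector with positive eigenvalue. Then we show that the largest Z-eigenvalue of both tensors is the maximum degree for all $r\ge3$, except for the signless Laplacian of a $3$-uniform matching. Furthermore, for even $r\ge12$, the Z-eigenpairs of Morse index at most $r-3$ are those of the diagonal degree tensor, and $r-3$ cannot be increased. Finally, we prove that adaptive cubic regularization with exactly solved subproblems converges to a vertex from every initial point, provided that no edge is isolated when $r=4$. Every degree is returned from an open set of initial points.

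\section{Introduction}

The Z-eigenvalues of a symmetric tensor, introduced by Qi \cite{qi05} and Lim \cite{lim}, are the critical values of its form on the unit sphere. Finding the largest one is NP-hard in general \cite{hl}. In practice a local method, such as the shifted power method of Kolda and Mayo \cite{km}, is run from many random points and the best value is kept.

The Laplacian tensor $\mathcal L$ and the signless Laplacian tensor $\mathcal Q$ of a uniform hypergraph \cite{qi14} are standard test problems for such methods. Bu, Fan and Zhou \cite{bfz} bounded their largest Z-eigenvalues. They proved that these equal the maximum degree $\Delta$ for $r$-uniform hyperstars with $3\le r\le2\Delta$. Chang, Chen and Qi \cite{ccq} observed the same equality numerically for subdivided icosahedra and asked whether it holds more generally. Chang and Zhu \cite{cz} proposed the adaptive cubic regularization algorithm ACRCET, which uses the Hessian. For every $4$-uniform loose cycle in their test, the best of 100 runs on $\mathcal Q$ gave the Z-eigenvalue $2$. They noted that the relation between the Z-spectral radii of a graph and of its power hypergraph is unclear.

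A method that uses the Hessian can leave a critical point with ascending curvature. This suggests a question about the runs that are discarded: \emph{at which Z-eigenvectors of $\mathcal L$ or $\mathcal Q$ can such a method stop, and how unstable are the others?}

The answer is known for orthogonally decomposable tensors. Anandkumar et al.\ \cite{aghkt} determined their isolated local maximizers, Robeva \cite{rob} found all their eigenvectors, and Siu \cite{siu} computed the persistent homology of their level set filtrations. Muller, Robeva and Usevich \cite{mru} studied robust eigenvectors of tensors built from equiangular frames. Lasserre \cite{las} expressed second order optimality through two extreme eigenvalues of the Hessian and gave families of forms without spurious minima. These classifications do not cover Laplacian tensors, in which the off-diagonal part of every row is as large as the diagonal entry. We know of no earlier description of their local maximizers on the sphere.

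We show that these tensors nevertheless have the same local maximizers as their diagonal part for every even $r\ge4$ (Theorem \ref{thm:max}). Together with a separate argument for $r=3$, our results give the largest Z-eigenvalues of $\mathcal L$ and $\mathcal Q$ for all uniform hypergraphs with $r\ge3$. This settles the question of \cite{ccq} and explains the computation in \cite{cz}. The agreement extends to saddle points: for even $r\ge12$, Z-eigenpairs of Morse index below $r-2$ depend only on the degrees (Theorem \ref{thm:class}).

Testing the Hessian on a few coordinates is the usual argument for diagonal tensors \cite{aghkt}. The difficulty here is that the contribution of one edge can be indefinite. We add suitable multiples of the eigenvalue equations at the largest coordinates, after which every edge contributes a nonnegative amount.

Section 2 fixes the notation. Section 3 treats local maximizers and Section 4 treats saddle points. Section 5 applies the results to ACRCET. Examples showing sharpness are in Section 6, and Section 7 concludes.

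\section{Preliminary}

Throughout, $G=(V,E)$ is an $r$-uniform hypergraph on $V=\{1,\dots,n\}$ with $r\ge3$ and without isolated vertices. The degree of $i$ is $d_i$, the maximum degree is $\Delta$, and $\e_i$ is the $i$th coordinate vector. An edge is \emph{isolated} if it meets no other edge. It is convenient to allow a sign on each edge.

\begin{Definition}[Signed Laplacian tensor]
Given signs $s_e\in\{1,-1\}$, let $\T$ be the symmetric tensor with
\[
F(\x):=\T\x^r=\sum_{i\in V}d_ix_i^r+r\sum_{e\in E}\pi_e,\qquad \pi_e:=s_e\prod_{i\in e}x_i .
\]
The choices $s_e\equiv-1$ and $s_e\equiv1$ give $\mathcal L$ and $\mathcal Q$. The first sum is the form of the degree tensor $\mathcal D$.
\end{Definition}

A \emph{Z-eigenpair} is a real solution of $\T\x^{r-1}=\lambda\x$, $\|\x\|=1$. Multiplying the $i$th equation by $x_i$ gives
\begin{equation}\label{eig}
\sum_{e\ni i}(x_i^r+\pi_e)=\lambda x_i^2 .
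\end{equation}
Put $M=(r-1)\T\x^{r-2}=\frac1r\nabla^2F(\x)$. Then $M\x=(r-1)\lambda\x$, and the Hessian of $F$ on the sphere is $r(M-\lambda I)$ restricted to $\x^\perp$. For a vector with entries $v_i=x_ih_i$,
\begin{equation}\label{hess}
\vv^TM\vv=\sum_{e\in E}\Big[\sum_{i\in e}\big((r-1)x_i^r-\pi_e\big)h_i^2+\pi_e\Big(\sum_{i\in e}h_i\Big)^2\Big].
\end{equation}

\begin{Definition}[Index]
For a Z-eigenpair $(\lambda,\x)$, let $\mu(\x)$ be the largest eigenvalue of $M$ on $\x^\perp$. The Morse index $\ind(\x)$ is the number of positive eigenvalues of $M-\lambda I$ on $\x^\perp$.
\end{Definition}

Thus the index counts ascending directions, and a local maximizer has $\mu(\x)\le\lambda$. If $M-\lambda I$ is positive definite on a subspace of dimension $j$, then intersecting with $\x^\perp$ gives $\ind(\x)\ge j-1$. Replacing $\x$ by $c\x$ with $c>0$ multiplies both $M$ and $\lambda$ by $c^{r-2}$, so we rescale eigenvectors freely.

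\begin{Proposition}\label{prop:small}
Let $r\ge4$ be even and let $U\subseteq V$ satisfy $1\le|U|\le r-2$. The Z-eigenpairs of $\T$ with support $U$ are those of $\mathcal D$, namely
\begin{equation}\label{small}
\lambda=\Big(\sum_{i\in U}d_i^{-2/(r-2)}\Big)^{-(r-2)/2},\qquad x_i=\pm(\lambda/d_i)^{1/(r-2)}\quad(i\in U).
\end{equation}
Each has index $|U|-1$.
\end{Proposition}

\begin{proof}
Every product of $r-1$ distinct entries vanishes, so the equations reduce to $d_ix_i^{r-2}=\lambda$ on $U$. This gives \eqref{small}. The matrix $M$ is block diagonal, with block $(r-1)\lambda I$ on $U$. The other block is zero if $|U|<r-2$. If $|U|=r-2$, it is a sum over the edges $e\supset U$ of matrices of norm $\prod_{i\in U}|x_i|$. Its norm is then at most $d_jx_j^{r-2}=\lambda$, where $|x_j|$ is largest. Hence $M-\lambda I$ has exactly $|U|$ positive eigenvalues, one of which belongs to $\x$.
\end{proof}

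\section{Local maxima and the largest Z-eigenvalue}

In this section we first bound $\mu(\x)$ from below. Then we read off the local and global maxima.

\subsection{A sharp curvature bound}

\begin{Theorem}\label{thm:curv}
Let $r\ge4$. Suppose that $(\lambda,\x)$ is a Z-eigenpair of $\T$, that $\lambda>0$, and that $\x$ has at least two nonzero entries. Then
\[
\mu(\x)\ge\frac{r-2}{2}\,\lambda .
\]
Equality holds if and only if the support of $\x$ is an isolated edge and the nonzero entries have equal moduli.
\end{Theorem}

\begin{proof}
Relabel and rescale so that $1=|x_1|\ge|x_2|\ge\cdots$. Put $t=|x_2|>0$ and $\tau=t^{r-1}$. Let $c$ be the number of edges containing both $1$ and $2$, and let $a$ be the sum of $\pi_e$ over these edges. Then $|a|\le c\tau$. Put $w=(d_2-c)t^r$.

Since $|\pi_e|\le1$ and $\lambda>0$, equation \eqref{eig} at vertex $1$ gives
\begin{equation}\label{lam}
x_1^r=1,\qquad\lambda\ge c+a .
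\end{equation}
An edge containing $2$ but not $1$ has $|\pi_e|\le t^r$. If $x_2^r=-t^r$, then \eqref{eig} at vertex $2$ gives $\lambda t^2\le a-ct^r$. With \eqref{lam} this yields $c(t^2+t^r)\le a(1-t^2)\le ct^2$. So $c=a=0$ and $\lambda\le0$, which is false. Hence $x_2^r=t^r$ and $\lambda t^2\le ct^r+a+2w$. Using \eqref{lam} again, we get
\begin{equation}\label{w}
2w\ge c(t^2-t^r)-c\tau(1-t^2).
\end{equation}

Let $q=r/2$. By \eqref{eig} and \eqref{hess}, the form of $M-(q-1)\lambda I$ on the first two coordinates, in the variables $h_1,h_2$, has the matrix
\[
N=\begin{pmatrix}n_1&a\\a&n_2\end{pmatrix},\qquad n_i=\sum_{e\ni i}\big(qx_i^r-(q-1)\pi_e\big).
\]
We have $n_1\ge d_1\ge c$ and $n_2\ge c\tau\big(1-q(1-t)\big)+w$. Therefore, by \eqref{w},
\[
n_2-c\tau^2\ge\frac{c\tau(1-t)}2\Big[2\sum_{j=0}^{r-2}t^j-r+\sum_{j=0}^{r-3}t^{-j}-(1+t)\Big].
\]
The bracket is at least
\[
\sum_{j=0}^{r-3}(t^j+t^{-j})+t^{r-2}-r\ \ge\ r-4+t^{r-2}\ >\ 0 .
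\]
Thus $n_2\ge c\tau^2$ and $n_1n_2\ge a^2$, so $N$ is positive semidefinite. The span of $\e_1,\e_2$ contains a nonzero vector of $\x^\perp$, and the bound follows.

Suppose that equality holds. Then $N$ is singular. If $c=0$, then $N$ is diagonal with $n_1\ge d_1>0$ and $n_2\ge w>0$. If $c>0$ and $t<1$, then $n_2>c\tau^2$. Both cases are impossible, so $c>0$ and $t=1$. Now $n_i\ge d_i\ge c\ge|a|$ for $i=1,2$, and singularity forces $n_1=d_1=c$. So every edge through $1$ contains $2$ and has $\pi_e=1$. In particular it lies in $U=\{i:|x_i|=1\}$.

Any two vertices of $U$ can serve as $1$ and $2$. Hence every edge meeting $U$ equals $U$, which is an isolated edge. If $\x$ were nonzero outside $U$, its restrictions to $U$ and $V\setminus U$ would both be eigenvectors of $M$ for $(r-1)\lambda$. This would give $\mu(\x)\ge(r-1)\lambda$. So the support is $U$.

Conversely, suppose that $\x$ has entries $\pm1$ on an isolated edge and vanishes elsewhere. Then $\lambda>0$ forces $\lambda=2$. The matrix $M$ equals $(r-2)I+\x\x^T$ on the edge and is zero elsewhere, so $\mu(\x)=r-2$.
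\end{proof}

\begin{Theorem}\label{thm:max}
If $r\ge4$ is even, the local maximizers of $F$ on the unit sphere are exactly $\pm\e_1,\dots,\pm\e_n$. If $r\ge5$ is odd, the local maximizers with positive value are exactly $\e_1,\dots,\e_n$. All are nondegenerate, and $F(\e_i)=d_i$. In particular,
\[
\lambda^Z_{\max}(\mathcal L)=\lambda^Z_{\max}(\mathcal Q)=\Delta\qquad\text{for all }r\ge4 .
\]
\end{Theorem}

\begin{proof}
At $\e_i$ we have $\lambda=d_i$ and $M=(r-1)d_i\e_i\e_i^T$. So the Hessian on the sphere is $-rd_iI$.

For even $r$, the AM--GM inequality gives $F\ge0$. If $\lambda=0$, then $M\x=0$ and $\operatorname{tr}M>0$, so $\ind(\x)\ge1$. Hence only $\lambda>0$ needs to be considered.

By Theorem \ref{thm:curv}, an eigenvector with at least two nonzero entries has $\mu(\x)>\lambda$ unless $r=4$ and equality holds. In that case scale its four nonzero entries to $\pm1$. Keep their signs, and change their squares to $1+3\varepsilon,1-\varepsilon,1-\varepsilon,1-\varepsilon$. The norm is unchanged, while $F$ changes from $8$ to
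\[
4+12\varepsilon^2+4\sqrt{(1+3\varepsilon)(1-\varepsilon)^3}=8+16\varepsilon^3+O(\varepsilon^4).
\]
So this point is not a local maximizer either.
\end{proof}

\subsection{Third order tensors}

For $r=3$ other local maximizers exist (Example 2). The global maximum still follows the same rule, with one exception.

\begin{Theorem}\label{thm:three}
Let $r=3$. Then $\lambda^Z_{\max}(\mathcal L)=\Delta$. Moreover, $\lambda^Z_{\max}(\mathcal Q)$ equals $\Delta$ if $\Delta\ge2$ and $2/\sqrt3$ if $\Delta=1$.
\end{Theorem}

\begin{proof}
The value $\Delta$ is attained at a coordinate vector. The polynomial $a^3+b^3+c^3-3abc$ is the determinant of a circulant matrix. By Hadamard's inequality it is at most $(a^2+b^2+c^2)^{3/2}$. So for a unit vector, $\mathcal L\x^3\le\sum_e\sum_{i\in e}x_i^2\le\Delta$.

For $\mathcal Q$, take a nonnegative unit maximizer with $x_1\ge x_2\ge\cdots$. Suppose $\Delta\ge2$ and put $y=(x_3+x_4)/2$. At most one edge equals $\{1,2,3\}$, so the first eigenvalue equation gives
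\[
\lambda x_1\le\Delta x_1^2+x_2x_3+(\Delta-1)x_2x_4\le\Delta(x_1^2+x_2y).
\]
Since $2x_2y\le x_2^2+y^2$ and $x_2\le x_1$, we have
\[
(x_1^2+x_2y)^2\le x_1^2(x_1^2+x_2^2+2y^2)\le x_1^2 .
\]
Thus $\lambda\le\Delta$. If $\Delta=1$, then $\lambda x_1\le x_1^2+x_2x_3$, so
\[
\lambda\le\min\Big\{2x_1,\frac{1+x_1^2}{2x_1}\Big\}\le\frac2{\sqrt3}.
\]
The positive unit vector that is constant on one edge and zero elsewhere attains this value.
\end{proof}

\section{Saddle points of low index}

In this section $r\ge6$ is even, and
\[
k=r-2,\qquad\theta=\frac{r-4}2 .
\]
First we split $M-\lambda I$ into one form for each edge. Then we prove two inequalities, one for each sign of $\pi_e$. Finally we combine them to bound the index.

\subsection{A decomposition of the Hessian}

\begin{Lemma}\label{lem:dec}
Let $\T\x^{r-1}=\lambda\x$, let $S$ be a nonempty subset of the support of $\x$, and put $Y_e=\sum_{j\in e\cap S}(x_j^k+\pi_e/x_j^2)$. For any real numbers $\theta_i$ and for $v_i=x_ih_i$, we have $\vv^T(M-\lambda I)\vv=\sum_eR_e$, where
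\[
R_e=\sum_{i\in e}\big[(k-\theta_i)x_i^r-(2+\theta_i)\pi_e\big]h_i^2+\pi_e\Big(\sum_{i\in e}h_i\Big)^2+\frac{Y_e}{|S|}\sum_{i\in V}\theta_ix_i^2h_i^2 .
\]
\end{Lemma}

\begin{proof}
Divide \eqref{eig} at $j$ by $x_j^2$ and sum over $j\in S$. This gives $\lambda=\sum_eY_e/|S|$. Now write $-\lambda x_i^2=-(1+\theta_i)\lambda x_i^2+\theta_i\lambda x_i^2$. Use \eqref{eig} in the first term and the formula for $\lambda$ in the second, and add \eqref{hess}.
\end{proof}

\subsection{Inequalities for one edge}

Let $x_j\ge1$ for $j\in J$, where $1\le\ell:=|J|\le k$. Put
\[
P=\prod_{j\in J}x_j,\qquad g=P^{1/\ell},\qquad\zeta_j=x_j^k/P,\qquad a_j=x_j^{-2}.
\]
For a parameter $\pi\in[-P,P]$, define
\begin{equation}\label{YD}
Y=\sum_{j\in J}(x_j^k+\pi a_j),\qquad D(z)=\frac r2(z^r-\pi)+\frac\theta kz^2Y .
\end{equation}
Since $\sum x_j^k\ge\ell g^k\ge\ell P\ge P\sum a_j$, we have $Y\ge0$, and $Y>0$ if some $x_j>1$. In particular $D$ is increasing for $z\ge0$.

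\begin{Lemma}\label{lem:neg}
If $r\ge8$ and $\pi=-P$, then $\sum_{j\in J}P/D(x_j)\le\ell/r$.
\end{Lemma}

\begin{proof}
Append $k-\ell$ copies of $1/P$ to the numbers $\zeta_j$. The resulting $k$ numbers have product $1$, so their mean $A$ is at least $1$. Since $a_j\le1$ and $1/P\le1$,
\[
Y/P\ge\sum_{j\in J}(\zeta_j-1)\ge k(A-1).
\]
Put $b=(1+A)/2$. As $x_j\ge1$ and $\theta\ge r/4$, we get
\begin{equation}\label{Db}
D(x_j)/P\ge\frac r2(\zeta_j+1)+\theta(A-1)\ge\frac r2(\zeta_j+b).
\end{equation}
For all $z>0$,
\[
\frac2{1+z}\le1-\frac34\ln z+\frac{z-1}4 .
\]
Indeed, the right side minus the left side vanishes at $1$ and has derivative $(z-1)(z^2+3)/(4z(1+z)^2)$. Take $z=\zeta/b$ and average over the $k$ numbers $\zeta$. This gives
\[
\frac1k\sum_\zeta\frac{2b}{b+\zeta}\le1+\frac34\ln b+\frac14\Big(1-\frac1b\Big)\le b .
\]
So the mean of $2/(b+\zeta)$ is at most $1$. The appended numbers are the smallest ones, so the mean over $J$ alone is also at most $1$. Now apply \eqref{Db}.
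\end{proof}

\begin{Lemma}\label{lem:pos}
Let $\pi=P$.
\begin{enumerate}
\item[(a)] If $\ell\le k/2$, then $Y>2k(P-1)$.
\item[(b)] If $r\ge12$, and either $\ell<k$ or some $x_j^2\le3/2$, then $D(1)>0$.
\item[(c)] If $r\ge12$ and all $x_j^2>3/2$, then $D(x_j)>2Px_j^2$ for all $j\in J$. Moreover,
\begin{equation}\label{alt}
Y>rP\qquad\text{or}\qquad Y-\ell P\ge\frac{r-\ell}2P\sum_{j\in J}a_j .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
By the AM--GM inequality,
\begin{equation}\label{amgm}
Y/P\ge\ell\,(g^{k-\ell}+g^{-2}).
\end{equation}
Suppose $\kappa:=k/\ell>1$. The function $P^\kappa/(P-1)$ on $P>1$ is smallest at $P=\kappa/(\kappa-1)$. Hence
\begin{equation}\label{kappa}
Y>\frac{kP^\kappa}\kappa\ge k\Big(1+\frac1{\kappa-1}\Big)^{\kappa-1}(P-1).
\end{equation}
The factor $(1+\frac1{\kappa-1})^{\kappa-1}$ increases with $\kappa$ and equals $2$ at $\kappa=2$. This proves (a).

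(b) Now $k\ge10$ and $3\theta\ge r$, so it suffices to show $Y>\frac32k(P-1)$.
\begin{itemize}
\item If $\ell\le3k/4$, use \eqref{kappa} and $4^{1/3}>3/2$.
\item If $3k/4<\ell\le k-2$, then \eqref{amgm} gives $Y/P\ge2\ell>3k/2$.
\item If $\ell=k-1$, then $g+g^{-2}\ge3\cdot4^{-1/3}>9/5$, so $Y/P>\frac95(k-1)>3k/2$.
\end{itemize}
Let $\ell=k$. Fix $j\in J$, and write the geometric mean of the other $k-1$ entries as $ux_j$. The AM--GM inequality gives $Y/P\ge\varphi(a_j)$, where
\[
\varphi(a)=(k-1)(u+au^{-2})+u^{1-k}+a .
\]
This function is affine and increasing in $a$. By AM--GM again, and since $u+\frac23u^{-2}\ge3\cdot6^{-1/3}>\frac85$, we have
\begin{equation}\label{phi}
\varphi(0)\ge k,\qquad\varphi(2/3)>\tfrac85(k-1)+\tfrac23>\tfrac32k .
\end{equation}
Choosing $j$ with $a_j\ge2/3$ finishes (b).

(c) Here $0<a_j<2/3$, and
\[
\frac{D(x_j)}{Px_j^2}=\frac r2(\zeta_j-a_j)+\frac{\theta Y}{kP}.
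\]
If $\ell<k$, then (b) gives $\theta Y/(kP)>\frac r2(1-1/P)$. As $\zeta_j\ge1/P$, the quotient exceeds $\frac r2(1-a_j)>r/6\ge2$.

If $\ell=k$, then \eqref{phi} gives $Y/P>k(1+\frac34a_j)$. So the quotient exceeds $\theta(1+\frac34a_j)-\frac r2a_j$. This affine function of $a_j$ equals $\theta\ge4$ at $0$, and it equals $\frac32\theta-\frac r3\ge\frac r6\ge2$ at $2/3$. The first assertion follows.

If $\ell=k-1$, we have seen that $Y/P>3k/2>r$. If $r/2\le\ell\le k-2$, then \eqref{amgm} and $g>1$ give $Y/P>2\ell\ge r$. In the remaining cases $\delta:=k-\ell$ is $0$ or at least $5$, and then $(3/2)^{\delta/2}\ge1+\delta/3$. (This holds with equality at $0$, holds at $5$, and extends beyond $5$ by convexity.) Since $\sum a_j\le2\ell/3$,
\[
\frac YP-\ell\ge\sum a_j+\ell(g^\delta-1)\ge\sum a_j+\frac{\ell\delta}3\ge\frac{\delta+2}2\sum a_j .
\]
As $\delta+2=r-\ell$, this proves \eqref{alt}.
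\end{proof}

\subsection{The index bound}

\begin{Theorem}\label{thm:index}
Let $r$ be even and let $\x$ be a Z-eigenvector of $\T$.
\begin{enumerate}
\item[(i)] If $r\ge12$ and $\x$ has at least $r-1$ nonzero entries, then $\ind(\x)\ge r-2$.
\item[(ii)] If $r\ge6$ and $\x$ has at least $r/2$ nonzero entries, then $\ind(\x)\ge r/2-1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Changing the sign of a coordinate only changes the signs $s_e$. So we may assume $x_1\ge x_2\ge\cdots\ge0$.

(i) Rescale so that $x_{k+1}=1$, and apply Lemma \ref{lem:dec} with $S=\{1,\dots,k\}$. For an edge $e$ we use the notation \eqref{YD} with $J=e\cap S$ and $\pi=\pi_e$. If $J$ is empty, we put $P=1$ and $Y=0$. Then $|\pi_e|\le P$ and $Y_e=Y\ge0$. It suffices to find a subspace of dimension $k+1$ on which $M-\lambda I$ is positive definite.

\emph{Case 1: $x_k^2\le3/2$.} Take $h_i=0$ for $i>k+1$, and $\theta_i=\theta$ for all $i$. Put $K=e\cap\{1,\dots,k+1\}$. Since $k-\theta=2+\theta=r/2$,
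\begin{equation}\label{form1}
R_e\ge\sum_{i\in K}D(x_i)h_i^2+\pi\Big(\sum_{i\in K}h_i\Big)^2 .
\end{equation}
We claim that the right side is positive definite in $(h_i)_{i\in K}$ whenever $K\ne\emptyset$. If $J=\emptyset$, its only coefficient is $\frac r2-(\frac r2-1)\pi>0$. Otherwise, as the form is affine in $\pi$, it suffices to check $\pi=\pm P$.

For $\pi=P$, Lemma \ref{lem:pos}(b) applies, because $\ell=k$ implies $k\in J$. It gives $D(x_i)\ge D(1)>0$. For $\pi=-P$, Lemma \ref{lem:neg} and $D(1)>rP/2$ give
\[
\sum_{i\in K}\frac P{D(x_i)}<\frac{\ell+2}r\le1,
\]
and the Cauchy--Schwarz inequality proves the claim. Every vertex lies in an edge, so $\sum_eR_e$ is positive definite in $h_1,\dots,h_{k+1}$.

\emph{Case 2: $x_k^2>3/2$.} Let $h_1,\dots,h_k$ be free, and give all other $h_i$ a common value $h_0$. Take $\theta_i=\theta$ on $S$ and $\theta_i=k$ outside $S$. Put
\[
m=r-\ell,\qquad H=\sum_{j\in J}h_j,\qquad\omega=\sum_{i\notin S}x_i^2>0 .
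\]
Then
\begin{equation}\label{form2}
R_e\ge\sum_{j\in J}D(x_j)h_j^2+(\omega Y-rm\pi)h_0^2+\pi(H+mh_0)^2 .
\end{equation}
The right side vanishes if $J=\emptyset$. We claim that otherwise it is positive definite in $h_0$ and $(h_j)_{j\in J}$. Summing over the edges then finishes the proof of (i).

The claim is clear if $\pi=0$, since $Y>0$. Suppose $\pi\ne0$, and let $t\in(0,1]$ be the geometric mean of the entries of $\x$ on $e\setminus S$. All coefficients in \eqref{form2} are homogeneous of degree $r$ in $\x$. So for this edge we may replace $\x$ by $\x/t$. Then $|\pi|=P$, the inequalities $x_j^2>3/2$ persist on $J$, and $\omega\ge m$ by AM--GM. We may therefore replace $\omega$ by $m$.

If $\pi=-P$, Lemma \ref{lem:neg} and $Y>0$ give
\[
\sum_{j\in J}\frac P{D(x_j)}+\frac{m^2P}{m(Y+rP)}<\frac\ell r+\frac mr=1,
\]
and the Cauchy--Schwarz inequality applies again.

If $\pi=P$, we use Lemma \ref{lem:pos}(c). When $Y>rP$, all coefficients in \eqref{form2} are positive. Otherwise expand the square and discard $PH^2$. What remains is
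\begin{align*}
&\sum_{j\in J}D(x_j)h_j^2+2mPHh_0+m(Y-\ell P)h_0^2\\
&\quad=\sum_{j\in J}\big(D(x_j)-2Px_j^2\big)h_j^2+2P\sum_{j\in J}\Big(x_jh_j+\frac{mh_0}{2x_j}\Big)^2\\
&\qquad+m\Big(Y-\ell P-\frac{mP}2\sum_{j\in J}a_j\Big)h_0^2 .
\end{align*}
All three terms are nonnegative. The first vanishes only if all $h_j=0$, and then the second vanishes only if $h_0=0$. The claim is proved.

(ii) Rescale so that $x_{r/2}=1$. Take $S=\{1,\dots,k/2\}$, $h_i=0$ for $i>r/2$, and $\theta_i=\theta$. Then \eqref{form1} holds with $K=e\cap\{1,\dots,r/2\}$ and with $D$ replaced by
\[
\widetilde D(z)=\frac r2(z^r-\pi)+\frac{2\theta}kz^2Y .
\]
As in Case 1, only $J\ne\emptyset$ and $\pi=\pm P$ need to be checked. For $\pi=-P$, each of the at most $r/2$ numbers $P/\widetilde D(x_i)$ is less than $2/r$, so their sum is less than $1$. For $\pi=P$, Lemma \ref{lem:pos}(a) gives $\widetilde D(x_i)\ge\widetilde D(1)>(4\theta-\frac r2)(P-1)\ge0$. Hence $M-\lambda I$ is positive definite on the first $r/2$ coordinates.
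\end{proof}

Theorem \ref{thm:index} and Proposition \ref{prop:small} together give the following classification.

\begin{Theorem}\label{thm:class}
Let $r\ge12$ be even and $0\le j\le r-3$. The Z-eigenpairs of $\T$ of index $j$ are exactly the $2^{j+1}\binom n{j+1}$ pairs \eqref{small} with $|U|=j+1$. In particular they depend only on the degrees of $G$. For $r\in\{6,8,10\}$ the same holds when $0\le j\le r/2-2$.
\end{Theorem}

\section{Convergence analysis}

In this section $r\ge4$ is even, and ACRCET \cite{cz} is applied to minimize $f(\x)=-F(\x)/\|\x\|^r$. At a unit vector $\x$, let $\g$ be the gradient of $f$ and let $B$ be its Hessian projected onto $\x^\perp$. One iteration computes a step $\p$ from the model
\[
m(\p)=f(\x)+\g^T\p+\tfrac12\p^TB\p+\tfrac13\sigma\|\p\|^3 .
\]
For $\p\perp\x$, the Cayley transform gives the curve
\[
\x^+(\alpha)=\frac{(4-\alpha^2\|\p\|^2)\x+4\alpha\p}{4+\alpha^2\|\p\|^2}.
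\]
The next iterate is $\x^+(\alpha)$ for the first $\alpha\in\{1,\gamma_1,\gamma_1^2,\dots\}$ with
\[
\rho:=\frac{f(\x)-f(\x^+(\alpha))}{m(0)-m(\alpha\p)}\ge\eta_1 .
\]
The parameter $\sigma$ does not increase if $\alpha=1$ and $\rho>\eta_2$, and it never increases by more than a factor $\gamma_3$. Here $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1<\gamma_3$.

The algorithm in \cite{cz} requires only Cauchy decrease and stops when $\g=0$, so it can stop at any eigenvector. We study its \emph{second order version}: $\p$ is a global minimizer of $m$, the parameter $\sigma$ stays above some $\sigma_{\min}>0$, and the iteration stops only when $\p=0$. The proof below that limit points are second order critical adapts the standard argument for cubic regularization \cite{cgt,abbc}. The new information is the identity of the limit.

\begin{Theorem}\label{thm:alg}
If $r=4$, assume that $G$ has no isolated edge. From every initial point, the second order version of ACRCET stops at or converges to some $\pm\e_i$, and so returns the eigenvalue $d_i$. Each of these $2n$ points is the limit for a nonempty open set of initial points.
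\end{Theorem}

\begin{proof}
Since $\g\perp\x$ and $B\x=0$, a global minimizer $\p$ of $m$ is orthogonal to $\x$. By \cite[Theorem 3.1]{cgt}, it satisfies
\begin{equation}\label{opt}
(B+\sigma\|\p\|I)\p=-\g,\qquad B+\sigma\|\p\|I\succeq0 .
\end{equation}
Hence $\g^T\p\le0$, and for $0<\alpha\le1$,
\[
m(0)-m(\alpha\p)=-\Big(\alpha-\frac{\alpha^2}2\Big)\g^T\p+\Big(\frac{\alpha^2}2-\frac{\alpha^3}3\Big)\sigma\|\p\|^3\ge\frac{\alpha^2\sigma}6\|\p\|^3 .
\]
The point $\x^+(\alpha)$ lies on the great circle in direction $\p$, at angle $2\arctan(\alpha\|\p\|/2)$ from $\x$. So there is a constant $C>0$, depending only on $\T$, such that
\[
f(\x^+(\alpha))\le m(\alpha\p)+C\alpha^3\|\p\|^3 .
\]
This follows from Taylor's theorem when $\alpha\|\p\|\le1$, and from the boundedness of $f$, $\g$ and $B$ otherwise. Thus $\rho\ge1-6C\alpha/\sigma$. In every iteration we therefore have
\[
\alpha\ge\alpha_{\min}:=\min\Big\{1,\frac{\gamma_1(1-\eta_1)\sigma_{\min}}{6C}\Big\},\qquad\sigma\le\max\Big\{\sigma_0,\frac{6\gamma_3C}{1-\eta_2}\Big\},
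\]
where $\sigma_0$ is the initial parameter.

Each iteration lowers $f$ by at least $\eta_1\alpha_{\min}^2\sigma_{\min}\|\p\|^3/6$, so $\p\to0$. By \eqref{opt}, every limit point or final point has $\g=0$ and $B\succeq0$. It is thus a Z-eigenvector of index $0$. The case $\lambda=0$ was excluded in the proof of Theorem \ref{thm:max}, so Theorem \ref{thm:curv} shows that the point is some $\pm\e_i$. There are finitely many such points and $\|\x^+(\alpha)-\x\|\le\|\p\|\to0$. Hence the whole sequence converges.

For the last assertion, choose a closed ball $W$ on the sphere about $\e_i$, of radius $\varepsilon<1$, on which $\e_i$ is the only minimizer of $f$ and $B\succeq\beta I$ on the tangent spaces for some $\beta>0$. By \eqref{opt}, $\|\p\|\le\|\g\|/\beta$ on $W$. For $c>f(\e_i)$ close to $f(\e_i)$, every point of $W_c=\{\x\in W:f(\x)<c\}$ satisfies $\|\x-\e_i\|\le\varepsilon/2$ and $\|\g\|/\beta\le\varepsilon/2$. Since $f$ decreases, iterates starting in the open set $W_c$ remain there. They must converge to $\e_i$. The same holds for $-\e_i$.
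\end{proof}

\section{Examples}

\textbf{Example 1 (Loose cycles and power hypergraphs).} The $r$th power $G^r$ of a graph $G$ is obtained by adding $r-2$ new vertices to each edge. It has the same maximum degree as $G$, so
\[
\lambda^Z_{\max}(\mathcal Q(G^r))=\lambda^Z_{\max}(\mathcal L(G^r))=\Delta(G)\qquad(r\ge4).
\]
For cycles this proves the value $2$ in \cite[Table 4]{cz}, for every length. The $4$-uniform loose cycle with $m$ edges has $2m$ global maximizers. It has exactly $4m$ further local maximizers, all of value $1$.

The signless Laplacian matrix of a cycle has spectral radius $4$, and $4^{2/4}=2$. This resembles the power law for adjacency H-eigenvalues, with which the computed value is compared in \cite{cz}. No such law holds for general graphs: the star $K_{1,3}$ also has signless Laplacian spectral radius $4$, but its powers give the value $3$.

\medskip
\textbf{Example 2 (Complete $3$-graphs).} Take $\mathcal Q$ for the complete $3$-graph on $n\ge3$ vertices, and let $\x$ be the all-ones vector. Then $\lambda=(n-1)(n-2)$ and $M=\lambda I+(n-2)(\x\x^T-I)$. So $M-\lambda I=-(n-2)I$ on $\x^\perp$, and $\x/\sqrt n$ is a nondegenerate local maximizer with positive value. The condition $r\ge4$ in Theorem \ref{thm:max} is therefore necessary.

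\medskip
\textbf{Example 3 (A single edge).} Take $\mathcal Q$ for one edge, with even $r\ge12$. The polynomial $t+t^2-1-t^{r-1}$ is negative at $0$ and positive at $2/3$. Let $t\in(0,2/3)$ be a root. Then $\x=(1,\dots,1,t)^T$ is an eigenvector with $\lambda=1+t$, and it is not an eigenvector of $\mathcal D$.

The last diagonal entry of $M$ is $(r-1)t^{r-2}<1<\lambda$. So $M-\lambda I$ has at most $r-1$ positive eigenvalues, one of which belongs to $\x$. With Theorem \ref{thm:index} this gives $\ind(\x)=r-2$. Thus Theorem \ref{thm:index}(i) is sharp, and $r-3$ cannot be increased in Theorem \ref{thm:class}.

For $r=4$ and $0<t<1$, the vector $(1,1,t,t)^T$ is an eigenvector with $\lambda=1+t^2$. The eigenvalues of $M-\lambda I$ on $\x^\perp$ are $2-2t^2$, $0$ and $2t^2-2$. So its index is $1=r-3$, and the conclusion of Theorem \ref{thm:index}(i) fails for $r=4$.

\section{Conclusion}

For every even $r\ge4$, the local maximum values of the Laplacian and signless Laplacian forms on the sphere are the vertex degrees. Under the hypotheses of Theorem \ref{thm:alg}, restarting the second order version of ACRCET therefore amounts to sampling vertices and recording their degrees. For even $r\ge12$, the degrees determine all Z-eigenpairs up to index $r-3$, and this range is optimal. For $r=6,8,10$ we have proved this only up to index $r/2-2$, and we do not know whether the range $r-3$ is valid for these three orders.

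\end{document}
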